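\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{\textbf{Convergence and Lexicographic Equilibrium Selection for Multi-order Fractional Projection Neural Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
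\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract.} This paper studies coupled projection neural networks in which every block has its own Caputo order in $(0,1)$, its own speed and its own step size. The constraint sets are polytopes. The underlying mapping is a finite sum of locally Lipschitz monotone mappings that are piecewise affine, real-analytic or of ridge type, so every monotone affine mapping is allowed. Without strong monotonicity, diagonal dominance or any bound on the step sizes, we prove that each trajectory converges to a single equilibrium point, and we determine that point. It solves an explicit lexicographic minimization problem over the equilibrium set, in which blocks with longer memory have higher priority. For any two different orders, we also show that convergence can fail for the gradient of a smooth convex function on a square, and for a monotone affine mapping on a non-polyhedral set. Two examples with explicit limits illustrate the results.

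\medskip
\noindent\textbf{Key Words and Phrases:} Projection neural networks, multi-order fractional systems, monotone variational inequality, global convergence, equilibrium selection.

\noindent\hrulefill

\section{Introduction}

We consider the following system of fractional projection neural networks in $\R^n=\R^{n_1}\times\cdots\times\R^{n_N}$:
\begin{equation}\label{net}
\left\{
\begin{array}{l}
{}^C_0D_t^{\alpha_i}x_i(t)=\kappa_i\left\{P_{K_i}[x_i(t)-\rho_iF_i(x(t))]-x_i(t)\right\},\quad t\ge0,\\[2pt]
x_i(0)=x_{i0}\in\R^{n_i},\quad i=1,\ldots,N.
\end{array}\right.
\end{equation}
Here ${}^C_0D_t^{\alpha_i}$ is the Caputo derivative of order $\alpha_i\in(0,1)$, $\kappa_i>0$ is a speed, $\rho_i>0$ is a step size, $P_{K_i}$ is the projection onto a compact convex set $K_i\subset\R^{n_i}$, and $F=(F_1,\ldots,F_N):\R^n\to\R^n$. A smaller order means a longer memory. With $K=K_1\times\cdots\times K_N$, the equilibrium points form the solution set of a variational inequality,
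\[
X^*=\{q\in K:\ \ip{F(q)}{q'-q}\ge0\ \text{ for all }q'\in K\}.
\]

System \eqref{net} is related to earlier models in the following way.
\begin{itemize}
\item[(i)] For affine $F$, unit speeds and a common order, the case $N=1$ is the system of Wu and Zou \cite{WZ}, and the case $N=2$ is the system of Wu, Zou and Huang \cite{WZH}.
\item[(ii)] Wu, Li and Huang \cite{WLH} let the sets move with the state. If $K_i$ is replaced by $h_ix_i+K_i$ with a number $h_i<1$, the resulting implicit network is again of the form \eqref{net}, because
\begin{equation}\label{impl}
P_{h_ix_i+K_i}[x_i-\rho_iF_i]-x_i=(1-h_i)\Big\{P_{K_i/(1-h_i)}\Big[x_i-\frac{\rho_i}{1-h_i}F_i\Big]-x_i\Big\}.
\end{equation}
\item[(iii)] Setting all orders equal to $1$ gives the tatonnement dynamics of Friesz et al.\ \cite{F}.
\end{itemize}

The stability theorems in \cite{WZ,WZH,WLH,LWH} concern a common order and a unique equilibrium point. They rest on contraction, diagonal dominance or a quadratic Lyapunov function. For order $1$ we refer to \cite{X}. Global stability with unequal speeds and a diagonally stable matrix, conjectured for instance in \cite{RB}, was recently proved for that order in \cite{GSC}. Asymptotic results for multi-order systems are available in the linear case \cite{DST} and in the cooperative case \cite{TT}. The theory of Volterra equations with accretive operators \cite{CN} does not apply to \eqref{net}: there are several kernels, and $x-P_K[x-\rho F(x)]$ need not be monotone when $F$ is. These results leave out the general form of the model that motivated \cite{WLH}.

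\begin{example}\label{traffic}
In a traffic network, let $h$ be the vector of path flows and $u$ the vector of origin--destination costs. The tatonnement model of \cite{F} uses
\begin{equation}\label{Ftraffic}
F(h,u)=\big(\Delta^\top c(\Delta h)-B^\top u,\ \ Bh-T(u)\big),
\end{equation}
where $\Delta$ and $B$ are incidence matrices. Suppose that each arc cost $c_a$ is a nondecreasing function of the flow on that arc, and each demand $T_w$ is a nonincreasing function of $u_w$. Then $F$ is monotone, but in general not strictly monotone. For fixed demands the second diagonal block of its Jacobian vanishes, so diagonal dominance is impossible. Equilibrium path flows are usually not unique. Moreover, different groups of travellers need not have the same memory or speed.
\end{example}

This raises two questions. Does \eqref{net} converge when $F$ is merely monotone? If so, which equilibrium point does it choose? For order $1$ the first answer is negative, since $F(x)=(x_2,-x_1)$ on $[-1,1]^2$ produces circular orbits.

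We answer both questions for orders in $(0,1)$, when the $K_i$ are polytopes and $F$ belongs to the class (A$_3$) of Section 3. This class contains all monotone piecewise affine mappings, all monotone real-analytic mappings, and \eqref{Ftraffic} with locally Lipschitz costs and demands. Every trajectory then converges, for all speeds and step sizes (Theorem \ref{main}). If $\alpha_1<\cdots<\alpha_N$, put
\begin{equation}\label{Ji}
J_i(q)=\frac{1}{2\rho_i}\|q_i-x_{i0}\|^2+\ip{F_i(q)}{q_i-x_{i0}}.
\end{equation}
The limit is found by minimizing $J_1$ over $X^*$, then $J_2$ over the set of minimizers, and so on. It does not depend on the speeds, and it depends on the orders only through their ranking. The theorem also covers repeated orders. Theorem \ref{sharp} shows that neither structural assumption can be omitted. We do not obtain a rate of convergence, and we treat moving sets only in the form (ii).

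Lexicographic limits are known for minimization schemes with explicitly added vanishing penalties \cite{At,Ca}. In \eqref{net} the hierarchy is produced by memory alone. The second term in \eqref{Ji} makes the limit differ from the lexicographic projection of $x_0$ (Example \ref{ex2}).

The proof has two parts. Attraction by $X^*$ follows from a Lyapunov functional that combines the regularized gap function \cite{Fu}, the differential passivity argument for population games \cite{FS,APS}, and the representation of fractional memory by exponentials \cite{TM}. The main work is to follow the motion along $X^*$, where forces of sizes $t^{-\alpha_i}$ compete. We remove the larger forces exactly by a frequency-dependent projection, which is bounded by a theorem of Stewart \cite{St}. We then exclude brief excursions by an argument on nested time windows.

Section 2 collects the tools. Section 3 proves attraction, convergence and the two counterexamples. Section 4 computes the limit in two examples.

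\section{Preliminaries}

Norms are Euclidean, and $C,c$ denote positive constants that may change from line to line. A polytope is a nonempty bounded polyhedron; $\aff X$ and $\ri X$ are its affine hull and relative interior. For functions on $[0,\infty)$ we write
\[
(f*g)(t)=\int_0^tf(t-s)g(s)\,ds,\qquad I^\alpha f=\frac{t^{\alpha-1}}{\Gamma(\alpha)}*f,\qquad g_\gamma(t)=\frac{t^{-\gamma}}{\Gamma(1-\gamma)}.
\]
Thus $I^\alpha g_\alpha=1$ for $0<\alpha<1$. The Mittag-Leffler function is $E_\alpha(z)=\sum_{k\ge0}z^k/\Gamma(\alpha k+1)$.

\begin{lemma}\label{ML}\cite{GK}
Let $\alpha\in(0,1)$, $\kappa>0$, $S(t)=E_\alpha(-\kappa t^\alpha)$ and $r=-S'$. Then $S(t)=\int_0^\infty e^{-\lambda t}\mu(d\lambda)$ for a probability measure $\mu$ with a positive density on $(0,\infty)$. The function $r$ is a decreasing probability density with Laplace transform $\kappa/(s^\alpha+\kappa)$. As $t\to\infty$, one has $r(t)=O(t^{-1-\alpha})$ and, for every $M\ge1$,
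\[
S(t)=\sum_{m=1}^M(-1)^{m-1}\kappa^{-m}g_{m\alpha}(t)+O\big(t^{-(M+1)\alpha}\big).
\]
\end{lemma}

We write $S_i,r_i,\mu_i$ for the objects attached to $(\alpha_i,\kappa_i)$.

\begin{definition}
A solution of \eqref{net} is a continuous function $x$ such that $x_i=x_{i0}+\kappa_iI^{\alpha_i}(z_i-x_i)$, where $z_i=P_{K_i}[x_i-\rho_iF_i(x)]$. Equivalently,
\begin{equation}\label{voc}
x_i=S_i\,x_{i0}+r_i*z_i,\qquad i=1,\ldots,N.
\end{equation}
\end{definition}

By \eqref{voc}, $x_i(t)$ stays in the convex hull of $K_i\cup\{x_{i0}\}$. Hence, for locally Lipschitz $F$, there is a unique solution on $[0,\infty)$, and it is bounded. On bounded time intervals it depends continuously on the right-hand side \cite[Chapter 6]{Di}.

The next lemma is a weak form of the usual fractional energy inequality \cite{Al}.

\begin{lemma}\label{energy}
Let $\alpha\in(0,1)$, and let $e$ and $G$ be locally integrable on $[0,\infty)$. Suppose that $u=I^\alpha e$ is continuous on $[0,\infty)$ and that $W=I^\alpha G$ is nonnegative and locally bounded. Then $2\,W*\ip{e}{u}\ge G*\|u\|^2$.
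\end{lemma}

\begin{proof}
Let $r$ be the kernel of Lemma \ref{ML}. Then $r*e=\kappa(u-r*u)$, and so
\[
2\ip{r*e}{u}\ge\kappa\big(\|u\|^2-r*\|u\|^2\big).
\]
Convolution with $W$ turns the right-hand side into $G*r*\|u\|^2$. As $\kappa\to\infty$, the kernels $r$ form an approximate identity. Thus $r*e\to e$ and $G*r\to G$ locally in $L^1$, and the result follows.
\end{proof}

Put $\delta=\frac12\min_i\alpha_i$. For $\alpha\in[2\delta,1)$ and $\ell\ge1$ we use the weights
\[
\omega_{\alpha,\ell}(t)=(1+t)^{\alpha-1}(1+t/\ell)^{-\alpha-\delta},\qquad
W_{\alpha,\ell}(t)=\frac{t^{\alpha-1}}{\Gamma(\alpha)}\min\{t/\ell,1\}.
\]

\begin{lemma}\label{weights}
Write $\omega=\omega_{\alpha,\ell}$. The following hold with constants independent of $\ell$.
\begin{enumerate}[(a)]
\item $W_{\alpha,\ell}=I^\alpha\varphi_\ell$, where $\varphi_\ell(t)=\ell^{-1}\varphi(t/\ell)$ and $\varphi$ is a probability density on $(0,\infty)$ depending only on $\alpha$. Moreover, $\varphi_\ell\le C\ell^{-\alpha}\omega$.
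\item For $\beta\in[\alpha,1)$, one has $\omega=I^\beta G_1$ and $W_{\alpha,\ell}=I^\beta G_2$ with $\|G_1\|_{L^1}\le C$ and $\|G_2\|_{L^1}\le C\ell^{\alpha-\beta}$.
\item $\omega*r_i\le C\omega$, and $\int_\varrho^t\omega(t-s)r_i(s)\,ds\le C\varrho^{-\delta}\omega(t)$ for $1\le\varrho\le t$.
\item $\|\omega\|_{L^1}\le C\ell^\alpha$ and $\omega(t)\le\ell^{\alpha+\delta}t^{-1-\delta}$. For $t\ge\ell/4$, also $\omega(t)\ge c\,\ell^{\alpha+\delta}t^{-1-\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W(t)=t^{\beta-1}\eta(t)$, where $\eta$ is absolutely continuous, $\eta(0)=0$ and $\eta'\in L^1(0,\infty)$. Let $b_\beta$ be the probability density on $(0,1)$ proportional to $\tau^{\beta-1}(1-\tau)^{-\beta}$. Then $I^{1-\beta}W(t)=\Gamma(\beta)\int_0^1\eta(t\tau)b_\beta(\tau)\,d\tau$. Hence $W=I^\beta G$ with
\[
G(t)=\Gamma(\beta)\int_0^1\tau\eta'(t\tau)b_\beta(\tau)\,d\tau,\qquad \|G\|_{L^1}\le\Gamma(\beta)\|\eta'\|_{L^1}.
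\]
For $W=W_{\alpha,\ell}$ and $\beta=\alpha$ this gives $\varphi(t)=\int_0^{\min\{1,1/t\}}\tau b_\alpha(\tau)\,d\tau\le C(1+t)^{-1-\alpha}$. Since $\ell^{-\alpha}\omega(t)\ge\ell^{-1}(1+t/\ell)^{-1-\delta}$, we obtain (a).

The function $t^{1-\beta}W_{\alpha,\ell}(t)$ has variation at most $C\ell^{\alpha-\beta}$. The function $t^{1-\beta}\omega(t)$ is the product of $(t/(1+t))^{1-\beta}$ and a decreasing function with values in $[0,1]$, so its variation is at most $2$. This proves (b).

Since $(1+t)^{1+\delta}\omega(t)$ is nondecreasing,
\[
\omega(t-s)\le\omega(t)\Big(\frac{1+t}{1+t-s}\Big)^{1+\delta}.
\]
Use $r_i(s)\le Cs^{-1-2\delta}$ for $s\ge1$. In the integral in (c), the part $s\le t/2$ is at most $C\varrho^{-2\delta}\omega(t)$ and the part $s\ge t/2$ is at most $Ct^{-\delta}\omega(t)$. The range $s\le1$ contributes at most $C\omega(t)$ to $\omega*r_i$. This proves (c). Part (d) follows directly from the definition.
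\end{proof}

\begin{lemma}\label{Stew}\cite{St}
If a real matrix $B$ has full column rank, then $B(B^\top DB)^{-1}B^\top D$ is bounded as $D$ ranges over the positive diagonal matrices.
\end{lemma}

\begin{lemma}\label{proj}
Let $B$ be a real matrix with $n$ rows and full column rank, and let $D(s)=\diag(\kappa_i^{-1}s^{\alpha_i}I_{n_i})$. There is a finite real matrix-valued measure $\Pi$ on $[0,\infty)$, the sum of an atom at $0$ and an integrable density, with Laplace transform
\[
\widehat\Pi(s)=B\big(B^\top D(s)B\big)^{-1}B^\top D(s).
\]
\end{lemma}

\begin{proof}
Let $s\neq0$ and $|\arg s|\le3\pi/4$. The arguments of the numbers $s^{\alpha_i}$ lie between $0$ and $\arg s$. Therefore $\bar\zeta^\top B^\top D(s)B\zeta\ne0$ for complex $\zeta\ne0$, and $\widehat\Pi$ is analytic on this sector.

Each entry of $\widehat\Pi$ is a quotient of two finite real linear combinations of real powers of $s$. It is bounded for $s>0$ by Lemma \ref{Stew}. Comparing leading powers, we find $\varepsilon\in(0,1)$ and real matrices $\Pi_0,\Pi_\infty$ such that, on the whole sector,
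\[
\|\widehat\Pi(s)-\Pi_0\|\le C|s|^\varepsilon,\qquad\|\widehat\Pi(s)-\Pi_\infty\|\le C|s|^{-\varepsilon}.
\]
By Cauchy's formula, $\widehat\Pi-\Pi_\infty$ is the Laplace transform of $\frac1{2\pi\mathrm i}\int e^{st}(\widehat\Pi(s)-\Pi_\infty)\,ds$, the integral being taken upwards along the boundary of the sector. This function is $O(t^{\varepsilon-1})$. Since $\int e^{st}ds=0$ on that contour, $\Pi_\infty$ may be replaced by $\Pi_0$, so the function is also $O(t^{-\varepsilon-1})$. Hence it is integrable.
\end{proof}

For an affine function $\psi$, let $|\psi|_X$ denote its Lipschitz constant on $\aff X$.

\begin{lemma}\label{sign}
Let $X\subset Z$ be polytopes and $p\in\ri X$. There is $\varepsilon>0$ with the following property. If an affine function $\psi$ attains its minimum over $Z$ at $\bar q$, and $y\in\aff X$ satisfies $\|y-\bar q\|\le\varepsilon$, then
\[
\psi(y)-\psi(p)\le-\varepsilon|\psi|_X.
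\]
\end{lemma}

\begin{proof}
Write $Z=\{q\in\aff Z:\chi_j(q)\ge0\text{ for all }j\}$ with finitely many affine $\chi_j$. By linear programming duality, $\psi=\psi(\bar q)+\sum_j\lambda_j\chi_j$ on $\aff Z$, with $\lambda_j\ge0$ and $\lambda_j\chi_j(\bar q)=0$. Let $\mathcal J$ be the set of $j$ for which $\chi_j$ is not constant on $X$. Since $p\in\ri X$, we have $\chi_j(p)\ge2c>0$ for $j\in\mathcal J$. For small $\varepsilon$, independent of $\psi$,
\[
\psi(y)-\psi(p)=\sum_{j\in\mathcal J}\lambda_j\big(\chi_j(y)-\chi_j(p)\big)\le-c\sum_{j\in\mathcal J}\lambda_j.
\]
It remains to note that $|\psi|_X\le C\sum_{j\in\mathcal J}\lambda_j$ and to decrease $\varepsilon$.
\end{proof}

\section{Main results}

We use the following assumptions.
\begin{itemize}
\item[(A$_1$)] Each $K_i$ is nonempty, compact and convex, and $F$ is locally Lipschitz and monotone on $\R^n$.
\item[(A$_2$)] Each $K_i$ is a polytope.
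\item[(A$_3$)] $F=F^1+\cdots+F^d$, where each $F^j:\R^n\to\R^n$ is locally Lipschitz, monotone and of one of three types:
\begin{enumerate}[(a)]
\item piecewise affine, that is, affine on each of finitely many polyhedra covering $\R^n$;
\item real-analytic on $\R^n$;
\item a ridge mapping $c(\ip{b}{x})\,b$, with $b\in\R^n$ and $c:\R\to\R$ nondecreasing.
\end{enumerate}
\end{itemize}
Under (A$_1$), the set $X^*$ is nonempty, compact and convex \cite{KS}.

Replacing $x_i,K_i,F_i$ by $x_i/\sqrt{\rho_i}$, $K_i/\sqrt{\rho_i}$, $\sqrt{\rho_i}F_i$ preserves these assumptions, as well as the functions \eqref{Ji} and \eqref{Phi}. In the proofs of Theorems \ref{attr} and \ref{main} and of their lemmas we therefore take $\rho_i=1$. We write
\[
z=P_K[x-F(x)],\qquad \xi=x-F(x)-z.
\]
Then $\xi_i$ is an outer normal to $K_i$ at $z_i$, that is, $\ip{\xi_i}{z_i-q_i}\ge0$ for all $q_i\in K_i$.

\subsection{Attraction by the equilibrium set}

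\begin{theorem}\label{attr}
Assume (A$_1$). Every solution of \eqref{net} satisfies
\[
\dist(x(t),X^*)\to0\quad\text{and}\quad\sup_{0\le s\le\varrho}\|x(t+s)-x(t)\|\to0
\]
as $t\to\infty$, for every $\varrho>0$.
\end{theorem}

\begin{proof}
Call a continuous function $x:\R\to K$ an entire solution if $x_i(t)=\int_0^\infty r_i(s)z_i(t-s)\,ds$ for all $i$ and $t$. By \eqref{voc}, a solution of \eqref{net} is bounded and uniformly continuous. If $t_k\to\infty$, a subsequence of its translates by $t_k$ thus converges locally uniformly, and the limit is an entire solution. It suffices to show that every entire solution is a constant in $X^*$. Let $x$ be one.

Let $C_0$ be a Lipschitz constant of $q\mapsto P_K[q-F(q)]$ on $K$. Choose $a>0$ with $C_0\sum_i\|(r_i-a)^+\|_{L^1}\le1/2$. The function $\min\{r_i,a\}$, extended by zero, has variation at most $2a$. Hence $m(s)=\sup_t\|x(t+s)-x(t)\|$ satisfies $m(s)\le m(s)/2+C|s|$. So $x$, $z$ and $\xi$ are Lipschitz, with a constant common to all entire solutions.

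For $\lambda>0$ put
\[
x_i^\lambda(t)=\int_0^\infty\lambda e^{-\lambda s}z_i(t-s)\,ds\in K_i,\qquad w_i^\lambda=\dot x_i^\lambda=\lambda(z_i-x_i^\lambda).
\]
Then $\|w_i^\lambda\|\le C\min\{1,\lambda\}$ and $\ip{\xi_i}{w_i^\lambda}\ge0$. By Lemma \ref{ML}, $x_i=\int x_i^\lambda\,\mu_i(d\lambda)$ and $\dot x_i=\int w_i^\lambda\,\mu_i(d\lambda)$. Define
\[
V(t)=\sum_i\int_0^\infty\Big(\ip{\xi_i}{w_i^\lambda}+\frac{\|w_i^\lambda\|^2}{2\lambda}\Big)\mu_i(d\lambda).
\]
The integrands are nonnegative and uniformly bounded.

The function $s\mapsto\ip{\xi_i(t)}{z_i(s)}$ is maximal at $s=t$, so $\ip{\xi_i}{\dot z_i}=0$ almost everywhere. Since $\dot w_i^\lambda=\lambda(\dot z_i-w_i^\lambda)$, the time derivative of the integrand is at most $\ip{\dot\xi_i+\dot z_i}{w_i^\lambda}-\|w_i^\lambda\|^2$. Since $\xi+z=x-F(x)$, monotonicity gives $\ip{\dot\xi+\dot z}{\dot x}\le\|\dot x\|^2$. Integrating first in time and then in $\lambda$, we obtain
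\begin{equation}\label{Lyap}
V(t_2)+\sum_i\int_{t_1}^{t_2}\!\!\int_0^\infty\|w_i^\lambda-\dot x_i\|^2\,\mu_i(d\lambda)\,dt\le V(t_1),\qquad t_1<t_2.
\end{equation}

A subsequence of $x(\cdot-k)$ converges locally uniformly to an entire solution. By dominated convergence, its functional is constant and equal to $V(-\infty)$. For this limit solution, \eqref{Lyap} and continuity give $w_i^\lambda=\dot x_i$ for all $\lambda>0$. Letting $\lambda\to0$ shows that both sides vanish. Hence $V(-\infty)=0$, and so $V\equiv0$ for the original entire solution. Then all $w_i^\lambda$ vanish, and $x=z$ is a constant point of $X^*$.
\end{proof}

\subsection{Convergence and selection of the equilibrium point}

Throughout this subsection (A$_1$)--(A$_3$) hold, and $x$ is the solution of \eqref{net}. For $q\in X^*$ define $L_i(q)=\ip{F_i(q)}{q_i-x_{i0}}$ and
\begin{equation}\label{psi}
\begin{gathered}
\psi_0(t;q)=\ip{\xi(t)}{z(t)-q},\qquad
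\sigma_i(t;q)=\ip{F_i(q)}{z_i(t)-q_i}\quad(1\le i\le N),\\
\psi_j(t;q)=\ip{F^j(x(t))-F^j(q)}{x(t)-q}\quad(1\le j\le d).
\end{gathered}
\end{equation}
The functions \eqref{psi} are nonnegative on $X^*$.

\begin{lemma}\label{geom}
The set $X^*$ is a polytope, and $L_i$ and the functions \eqref{psi} are affine in $q\in X^*$. For each function in \eqref{psi}, the distance from $x(t)$ to its set of minimizers over $X^*$ tends to $0$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Let $q,q'\in X^*$. The numbers $\ip{F_i(q)}{q_i'-q_i}$, $\ip{F_i(q')}{q_i-q_i'}$ and $\ip{F^j(q)-F^j(q')}{q-q'}$ are nonnegative, and their total sum is zero. Hence
\begin{equation}\label{flat}
\ip{F_i(q)}{q_i'-q_i}=0,\qquad\ip{F^j(q)-F^j(q')}{q-q'}=0.
\end{equation}
Fix $G=F^j$. For $\theta\in[0,1]$ put $q_\theta=(1-\theta)q+\theta q'$ and $G_\theta=(1-\theta)G(q)+\theta G(q')$. By \eqref{flat}, for every $w\in\R^n$,
\[
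\ip{G(w)-G_\theta}{w-q_\theta}=(1-\theta)\ip{G(w)-G(q)}{w-q}+\theta\ip{G(w)-G(q')}{w-q'}\ge0.
\]
Letting $w\to q_\theta$ from every direction gives $G(q_\theta)=G_\theta$. So $F^j$ and $\psi_j$ are affine on $X^*$. By the first identity in \eqref{flat}, so are $L_i$ and $\sigma_i$.

Let $\widetilde F^j$ be the affine extension of $F^j|_{X^*}$ to $\aff X^*$. For each of the three types, the subset of $\aff X^*$ on which $F^j=\widetilde F^j$ is a finite union of polyhedra. The same holds for the subset on which $q=P_K[q-\sum_j\widetilde F^j(q)]$, since $P_K$ is piecewise affine. The intersection of these sets is $X^*$. Being compact and convex, it is a polytope.

For the last assertion, let $t_k\to\infty$ and $x(t_k)\to\bar q$. Then $\bar q\in X^*$ by Theorem \ref{attr}. It suffices to show that $\bar q$ minimizes each function \eqref{psi} at $t=t_k$ along a subsequence.

We may assume that all $z(t_k)$ lie in the relative interior of one face of $K$. Since $z(t_k)\to\bar q$ and $\xi(t_k)\to-F(\bar q)$, the point $\bar q$ lies in this face, and $\xi(t_k)$ and $F(\bar q)$ are orthogonal to it. Thus $\psi_0(t_k;\bar q)=0$ and $\sum_i\sigma_i(t_k;\bar q)=0$. This settles $\psi_0$ and the $\sigma_i$. Now let $\psi=\psi_j(t_k;\cdot)$ with $j\ge1$, and $G=F^j$.

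In case (a), we may assume that all $x(t_k)$ lie in one polyhedron on which $G$ is affine. It contains $\bar q$. For $w=\bar q+\theta(x(t_k)-\bar q)$ and $q\in X^*$, \eqref{flat} gives
\[
0\le\ip{G(w)-G(q)}{w-q}=\theta\big(\psi(q)-\psi(\bar q)\big)+\theta^2\psi(\bar q).
\]
Letting $\theta\downarrow0$ yields $\psi(q)\ge\psi(\bar q)$.

In case (b), $G$ is affine on all of $\aff X^*$. The formula for $\psi$ then defines a nonnegative affine function on $\aff X^*$, which must be constant.

In case (c), \eqref{flat} shows that $c$ has a constant value $c^*$ on the interval $\{\ip{b}{q}:q\in X^*\}$. With $s_k=\ip{b}{x(t_k)}$ we have $\psi(q)=(c(s_k)-c^*)(s_k-\ip{b}{q})$. If $s_k$ lies in the interval, then $\psi=0$. If $s_k$ lies on one side of it along a subsequence, then $\ip{b}{\bar q}$ is the endpoint on that side, and $\bar q$ minimizes $\psi$.
\end{proof}

From now on these functions are extended affinely to $\aff X^*$.

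\begin{definition}\label{sel}
Let $\gamma_1<\cdots<\gamma_\varkappa$ be the distinct numbers $m\alpha_i\le\max_j\alpha_j$, where $m\ge1$ is an integer and $1\le i\le N$. For each such number $\gamma$ put
\begin{equation}\label{Phi}
\Phi_\gamma(q)=\sum_{i:\,\alpha_i=\gamma}\frac{\|q_i-x_{i0}\|^2}{2\kappa_i\rho_i}+\sum_{(i,m):\,m\alpha_i=\gamma}\frac{(-1)^{m-1}}{\kappa_i^m}L_i(q).
\end{equation}
Set $X_0=X^*$ and $X_l=\argmin_{X_{l-1}}\Phi_{\gamma_l}$ for $1\le l\le\varkappa$.
\end{definition}

By strict convexity, the blocks of order $\gamma_l$ are constant on $X_l$. Once they are fixed, $\Phi_{\gamma_l}$ is affine. So every $X_l$ is a polytope, and $X_\varkappa$ consists of one point, which we denote by $x^\infty$.

We next derive the identity on which the proof is based. Let $X\subset X^*$ be a polytope and $p\in\ri X$. Let the columns of $B$ be a basis of $\mathcal L=\aff X-p$, and let $\Pi$ be given by Lemma \ref{proj}, with $\Pi=0$ if $\mathcal L=\{0\}$. Put
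\[
u=\Pi*(x-p),\qquad y=p+u.
\]
The function $u$ is continuous, takes values in $\mathcal L$, and is bounded independently of $p$. Convolution with $\Pi$ fixes $\mathcal L$-valued functions, because $\widehat\Pi B=B$. If $x^\perp$ is the component of $x-p$ orthogonal to $\mathcal L$, it follows that
\begin{equation}\label{close}
y-x=\Pi*x^\perp-x^\perp,\qquad\|x^\perp(t)\|\le\dist(x(t),X).
\end{equation}

We have $x_i-p_i=\kappa_iI^{\alpha_i}e_i^0$, where $e_i^0=z_i-x_i+\kappa_i^{-1}g_{\alpha_i}(x_{i0}-p_i)$. Put $e=\Pi^\top*e^0$. The relations $D\widehat\Pi=\widehat\Pi^\top D$ and $B^\top\widehat\Pi^\top=B^\top$ give
\begin{equation}\label{ue}
u_i=\kappa_iI^{\alpha_i}e_i,\qquad\ip{e}{u}=\ip{e^0}{u}.
\end{equation}

For $q\in X^*$, \eqref{voc} gives $\ip{F_i(q)}{x_i-q_i}=-S_iL_i(q)+r_i*\sigma_i(\cdot\,;q)$. Take the inner product of $z-x=-F(x)-\xi$ with $x-q$. We find that
\[
\ip{z(t)-x(t)}{q}+\sum_iS_i(t)L_i(q)-\sum_{j=0}^d\psi_j(t;q)-\sum_i\int_0^tr_i(t-s)\sigma_i(s;q)\,ds
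\]
does not depend on $q\in X^*$. Being affine, it is constant on $\aff X^*$. Comparing $q=y(t)$ with $q=p$ and using \eqref{ue}, we obtain
\begin{equation}\label{id}
\ip{e}{u}+f=\mathcal R,
\end{equation}
where
\begin{align*}
f(t)&=\sum_i\Big\{\kappa_i^{-1}g_{\alpha_i}(t)\ip{p_i-x_{i0}}{u_i(t)}+S_i(t)\big[L_i(y(t))-L_i(p)\big]\Big\},\\
\mathcal R(t)&=\sum_{j=0}^d\big[\psi_j(t;y(t))-\psi_j(t;p)\big]+\sum_i\int_0^tr_i(t-s)\big[\sigma_i(s;y(t))-\sigma_i(s;p)\big]ds.
\end{align*}

We estimate the three terms of \eqref{id} in turn. The function $f$ is locally integrable. By Lemma \ref{ML}, it equals $\sum_lg_{\gamma_l}(t)\,\Phi_{\gamma_l}'(p)u(t)+o(t^{-\gamma_\varkappa})$. If $X\subset X_{l-1}$, the first $l-1$ terms vanish. With $\gamma=\gamma_l$ we then have
\begin{equation}\label{force}
f(t)=g_\gamma(t)\big[\Phi_\gamma'(p)u(t)+o(1)\big]\qquad(t\to\infty).
\end{equation}

Next let $\alpha\in[2\delta,1)$, and suppose that the blocks of order less than $\alpha$ are constant on $X$. Then $u_i=0$ for these blocks. Put
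\[
Q_p(q)=\sum_{i:\,\alpha_i=\alpha}\frac{\|q_i-p_i\|^2}{2\kappa_i}.
\]
Lemmas \ref{energy} and \ref{weights}(a),(b), applied to each block in \eqref{ue}, give
\begin{align}
\omega_{\alpha,\ell}*\ip{e}{u}&\ge-C,\label{kin1}\\
(W_{\alpha,\ell_0}-W_{\alpha,\ell})*\ip{e}{u}&\ge(\varphi_{\ell_0}-\varphi_\ell)*Q_p(y)-C\sum_{i:\,\alpha_i>\alpha}\ell_0^{\alpha-\alpha_i}\label{kin2}
\end{align}
for $1\le\ell_0\le\ell$. Here $C$ is independent of $p$, $\ell_0$ and $\ell$. In \eqref{kin2} we also allow $\ell=\infty$, with $W_{\alpha,\infty}=\varphi_\infty=0$.

Finally, let $\Lambda_X(t)=\sum_j|\psi_j(t;\cdot)|_X+\sum_i|\sigma_i(t;\cdot)|_X$. This function is continuous and bounded, and it can only decrease when $X$ shrinks. The next lemma shows that $\mathcal R$ is asymptotically nonpositive, in spite of the delays that it contains.

\begin{lemma}\label{test}
Let $X$, $p$ and $\alpha$ be as above, and let $\omega_k=\omega_{\alpha,\ell_k}$ with $\ell_k\ge1$. Let $0\le a_k'\le a_k\le t_k-1$ and $a_k-a_k'\to\infty$. Suppose that
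\begin{enumerate}[(i)]
\item $\dist(x(t),X)\to0$ uniformly for $t\in[a_k',t_k]$;
\item $\int_0^{a_k}\omega_k(t_k-s)\Lambda_X(s)\,ds\to0$;
\item $(\omega_k*|f|)(t_k)$ is bounded.
\end{enumerate}
Then $y-x\to0$ uniformly on $[a_k,t_k]$, and the numbers
\[
\mathcal N_k=\int_0^{t_k-1}\omega_k(t_k-s)\Lambda_X(s)\,ds
\]
are bounded. Moreover, if $0\le W_k\le C\omega_k$ on $(0,t_k)$, then
\begin{equation}\label{tested}
\limsup_{k\to\infty}\big(W_k*(\ip{e}{u}+f)\big)(t_k)\le0.
\end{equation}
\end{lemma}

\begin{proof}
The first assertion follows from (i) and \eqref{close}, since $\Pi$ is a finite measure. By Theorem \ref{attr}, there are $\varrho_k\to\infty$ such that $x(t)-x(s)\to0$ uniformly for $a_k\le s\le t\le s+\varrho_k$. By Lemmas \ref{geom} and \ref{sign} with $Z=X^*$, each function $\psi$ in \eqref{psi} satisfies, for large $k$,
\begin{equation}\label{good}
\psi(s;y(t))-\psi(s;p)\le-\varepsilon|\psi(s;\cdot)|_X\qquad\text{if }a_k\le s\le t\le\min\{s+\varrho_k,t_k\}.
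\end{equation}
For all other pairs $s\le t$, the left-hand side is at most $C|\psi(s;\cdot)|_X$.

Insert these bounds into $(W_k*\mathcal R)(t_k)$ and integrate first in $t$. By Lemma \ref{weights}(c) and (ii), the terms with $s<a_k$ contribute $o(1)$, and those with $t-s>\varrho_k$ contribute at most $C\varrho_k^{-\delta}\mathcal N_k$. Hence
\begin{equation}\label{Rb}
(W_k*\mathcal R)(t_k)\le C\varrho_k^{-\delta}\mathcal N_k+o(1).
\end{equation}
For $W_k=\omega_k$, we also keep the negative terms \eqref{good} with $t-s\le1$. Since $\omega_k$ is decreasing, this gives
\[
(\omega_k*\mathcal R)(t_k)\le(-c+C\varrho_k^{-\delta})\mathcal N_k+o(1).
\]
The left-hand side is bounded below by \eqref{id}, \eqref{kin1} and (iii). So $\mathcal N_k$ is bounded, and \eqref{tested} follows from \eqref{id} and \eqref{Rb}.
\end{proof}

\begin{theorem}\label{main}
Assume (A$_1$)--(A$_3$). For all orders $\alpha_i\in(0,1)$, all $\kappa_i,\rho_i>0$ and every $x_0\in\R^n$, the solution of \eqref{net} converges to the equilibrium point $x^\infty$ determined by Definition \ref{sel}.
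\end{theorem}

\begin{proof}
We prove by induction on $l$ that $\dist(x(t),X_l)\to0$. The case $l=0$ is Theorem \ref{attr}. Assume the statement for $l-1$, and put $\gamma=\gamma_l$.

\medskip
\emph{Step 1. The blocks of order $\gamma$ converge.} Take $X=X_{l-1}$, $p\in\ri X$ and $\alpha=\gamma$. Let $T_k\to\infty$. We apply Lemma \ref{test} with $t_k=\ell_k=T_k$ and $a_k=2a_k'=\log T_k$. Condition (i) is the induction hypothesis. The integral in (ii) is $O(T_k^{\gamma-1}\log T_k)$. Condition (iii) follows from \eqref{force} and $I^\gamma g_\gamma=1$. In particular,
\begin{equation}\label{N0}
\int_0^{T_k-1}\omega_{\gamma,T_k}(T_k-s)\Lambda_{X_{l-1}}(s)\,ds\le C.
\end{equation}

Put $\eta(p)=\max_{q\in X}\Phi_\gamma'(p)(p-q)\ge0$. By \eqref{close}, $y(t)-x(t)\to0$, so \eqref{force} gives $f(t)\ge-(\eta(p)+o(1))g_\gamma(t)$. Since $W_{\gamma,\ell_0}*g_\gamma\le1$, we get $\liminf_k(W_{\gamma,\ell_0}*f)(T_k)\ge-\eta(p)$. By Theorem \ref{attr},
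\[
(\varphi_{\ell_0}*Q_p(y))(T_k)=Q_p(x(T_k))+o(1).
\]
Use \eqref{tested} with $W_k=W_{\gamma,\ell_0}$ and \eqref{kin2} with $\ell=\infty$, and then let $\ell_0\to\infty$. This yields
\[
\limsup_{k\to\infty}Q_p(x(T_k))\le\eta(p).
\]
Now let $p$ tend to a point $p^*\in X_l$. Since $\eta(p^*)=0$ and $T_k$ was arbitrary, $x_i(t)\to p_i^*$ whenever $\alpha_i=\gamma$. Thus $x(t)$ approaches the polytope
\[
Y_0=\{q\in X_{l-1}:\ q_i=p_i^*\text{ whenever }\alpha_i=\gamma\}\supset X_l.
\]
If no block has order $\gamma$, then $Y_0=X_{l-1}$. In either case $\Phi_\gamma$ is affine on $\aff Y_0$. Let $h\ge0$ be a continuous function on $\R^n$ that equals $\Phi_\gamma-\min_{Y_0}\Phi_\gamma$ on $Y_0$. Its zero set in $Y_0$ is $X_l$.

\medskip
\emph{Step 2. Reduction to nested windows.} Let $T_k\to\infty$ and $x(T_k)\to\bar q$. We must show that $\bar q\in X_l$. Put $\beta_0=\gamma$, let $\beta_1<\cdots<\beta_J$ be the distinct orders larger than $\gamma$, and set $\ell_{j,k}=T_k^{\gamma/\beta_j}$. We claim that for each $j\le J$, along a subsequence, there is a polytope $Y_j\subset Y_0$ such that
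\begin{itemize}
\item[(P1)] $Y_j\cap X_l\neq\emptyset$, and the blocks of order at most $\beta_j$ are constant on $Y_j$;
\item[(P2)] $\dist(x(t),Y_j)\to0$ uniformly for $T_k-\ell_{j,k}/2\le t\le T_k$;
\item[(P3)] $\int_0^{T_k-1}\omega_{\beta_j,\ell_{j,k}}(T_k-s)\Lambda_{Y_j}(s)\,ds$ is bounded.
\end{itemize}
For $j=0$ this is Step 1 together with \eqref{N0}. For $j=J$, (P1) says that $Y_J$ is a single point of $X_l$, and (P2) says that this point is $\bar q$. It therefore remains to pass from $j-1$ to $j$.

\medskip
\emph{Step 3. An inequality on the next window.} Write $X=Y_{j-1}$, $\alpha=\beta_j$, $\ell_k=\ell_{j,k}$ and $\ell_k'=\ell_{j-1,k}$. Then
\[
\ell_k^\alpha=(\ell_k')^{\beta_{j-1}}=T_k^\gamma,\qquad\ell_k/\ell_k'\to0.
\]
Fix $p\in\ri X$, an integer $M\ge1$, a number $\tau\ge0$ and times $t_k\in[T_k-\tau\ell_k,T_k]$. We check the conditions of Lemma \ref{test} for
\[
\omega_k=\omega_{\alpha,M\ell_k},\qquad a_k'=T_k-\ell_k'/2,\qquad a_k=T_k-\ell_k'/4.
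\]
Condition (i) follows from (P2). For $s\le a_k$ and large $k$ we have $t_k-s\ge(T_k-s)/2$, so Lemma \ref{weights}(d) gives
\[
\omega_k(t_k-s)\le C_MT_k^\gamma\ell_k^\delta(T_k-s)^{-1-\delta}\le C_M(\ell_k/\ell_k')^\delta\,\omega_{\beta_{j-1},\ell_k'}(T_k-s).
\]
Together with (P3), this proves (ii). By \eqref{force}, splitting the integral at $T_k/2$,
\begin{equation}\label{tail}
\int_0^{a_k}\omega_k(t_k-s)|f(s)|\,ds\le C_M\ell_k^\delta\big(T_k^{-\delta}+(\ell_k')^{-\delta}\big)\to0.
\end{equation}
On $[a_k,t_k]$ we have $|f|\le CT_k^{-\gamma}$, while $\|\omega_k\|_{L^1}\le CM^\alpha T_k^\gamma$. This proves (iii).

The bound on $\mathcal N_k$, for $M=1$ and $t_k=T_k$, gives (P3) at level $j$ for every polytope $Y_j\subset X$. Moreover, \eqref{force} shows that
\[
f(t)=g_\gamma(t)\big[h(x(t))-h(p)+o(1)\big]
\]
uniformly on $[a_k,t_k]$. Hence \eqref{tested} and \eqref{tail} give, for $0\le W_k\le C\omega_k$,
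\begin{equation}\label{window}
\limsup_{k\to\infty}\Big\{(W_k*\ip{e}{u})(t_k)+c\,T_k^{-\gamma}\int_{a_k}^{t_k}W_k(t_k-t)h(x(t))\,dt\Big\}\le CM^\alpha h(p).
\end{equation}
The constants in \eqref{window} are independent of $p$ and $M$.

\medskip
\emph{Step 4. The blocks of order $\alpha$ are frozen on this window.} Pass to a subsequence along which, for every integer $M\ge1$ and every continuous function $\zeta$,
\[
(\varphi_{M\ell_k}*\zeta(x))(T_k)\to\int\zeta\,d\nu_M.
\]
By (P2), each $\nu_M$ is a probability measure on $X$. Let $\nu$ be a weak limit of $\nu_M$ along some sequence $M\to\infty$. Let $\Omega$ be the closure of the set of all cluster points of sequences $x(t_k)$ with $0\le T_k-t_k=O(\ell_k)$. Since $\varphi$ is integrable, $\supp\nu_M\subset\Omega$. Therefore
\[
\supp\nu\subset\Omega\subset X.
\]

First take $t_k=T_k$ and $W_k=\omega_k$ in \eqref{window}. By \eqref{kin1} and Lemma \ref{weights}(a),
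\[
M^\alpha\int h\,d\nu_M\le C+CM^\alpha h(p).
\]
By (P1) we may let $p$ tend to a point of $X\cap X_l$, where $h$ vanishes. Letting $M\to\infty$ afterwards gives $\int h\,d\nu=0$. Thus $\supp\nu\subset X\cap X_l$. Fix $p^\circ\in\supp\nu$.

Next let $q$ be a cluster point of $x(t_k)$, where $t_k\in[T_k-\tau\ell_k,T_k]$. Take $W_k=W_{\alpha,\ell_0}-W_{\alpha,M\ell_k}$ with $\ell_0\ge1$ fixed. This weight vanishes beyond $M\ell_k$, so $0\le W_k\le C\omega_k$ for large $k$, with $C$ independent of $\ell_0$ and $M$. Along the subsequence defining $q$, we have $(\varphi_{\ell_0}*Q_p(y))(t_k)\to Q_p(q)$. Extending $\varphi$ by zero, we also have
\[
\limsup_{k\to\infty}(\varphi_{M\ell_k}*Q_p(y))(t_k)\le\int Q_p\,d\nu_M+C\varepsilon_M,\qquad
\varepsilon_M=\sup_{0\le s\le\tau/M}\|\varphi(\cdot-s)-\varphi\|_{L^1}.
\]
Combine \eqref{kin2} with \eqref{window}, drop the nonnegative term containing $h(x(t))$, and let $\ell_0\to\infty$. This gives
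\[
Q_p(q)\le\int Q_p\,d\nu_M+C\varepsilon_M+CM^\alpha h(p).
\]
Let $p\to p^\circ$ and then $M\to\infty$. By continuity we obtain
\begin{equation}\label{mean}
Q_{p^\circ}(q)\le\int Q_{p^\circ}\,d\nu\qquad\text{for all }q\in\Omega.
\end{equation}

On $\supp\nu$, the continuous function $Q_{p^\circ}$ is thus nowhere larger than its mean, so it equals its mean there. It vanishes at $p^\circ\in\supp\nu$, so the mean is zero. By \eqref{mean},
\[
\Omega\subset Y_j:=\{q\in X:\ q_i=p_i^\circ\text{ whenever }\alpha_i=\alpha\}.
\]
This gives (P2) at level $j$. Since $p^\circ\in Y_j\cap X_l$, (P1) holds as well. Both inductions are complete.
\end{proof}

\begin{corollary}\label{distinct}
Assume (A$_1$)--(A$_3$) and $\alpha_1<\cdots<\alpha_N$. Then $x(t)$ converges to the unique lexicographic minimizer of $(J_1,\ldots,J_N)$ over $X^*$, where $J_i$ is given by \eqref{Ji}.
\end{corollary}

\begin{proof}
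Once $J_i$ has been minimized over a convex subset of $X^*$, both $q_i$ and $L_i(q)$ are constant on the set of minimizers. By induction, the terms of \eqref{Phi} with $m\ge2$ are constant when they appear. So $\Phi_{\alpha_i}$ may be replaced by $J_i/\kappa_i$, and the other levels have no effect.
\end{proof}

\begin{corollary}\label{interval}
Let $K_1,\ldots,K_n$ be compact intervals, $h_i<1$, $\alpha_i\in(0,1)$, $\kappa_i,\rho_i>0$ and $a\in\R^n$. Consider the interval implicit network
\[
{}^C_0D_t^{\alpha_i}x_i=\kappa_i\big\{P_{h_ix_i+K_i}[x_i-\rho_i(Ax+a)_i]-x_i\big\},\qquad\underline A\le A\le\overline A.
\]
Every solution converges to an equilibrium point for each $A$ such that $DA+A^\top D$ is positive semidefinite for some positive diagonal matrix $D$.
\end{corollary}

\begin{proof}
Use \eqref{impl}, and apply Theorem \ref{main} to $F(x)=D(Ax+a)$ with the step sizes $\rho_i/((1-h_i)D_{ii})$.
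\end{proof}

\begin{remark}
When the matrices that move the sets are diagonal, the assumptions of \cite{WLH} force $h_i<1$ and strict generalized diagonal dominance with a positive diagonal. A matrix $D$ as above then exists \cite[Chapter 6]{BP}. In this case Corollary \ref{interval} extends the convergence statement of \cite{WLH}, though not its Mittag-Leffler estimate.
\end{remark}

\begin{remark}
If (A$_3$) holds and the $K_i$ are unbounded polyhedra, every bounded solution still converges. Intersecting $K_i$ with a cube that contains all the points $z_i(t)$ leaves the solution unchanged.
\end{remark}

\subsection{Failure of convergence without the structural assumptions}

\begin{theorem}\label{sharp}
Let $N=2$, $0<\alpha_1<\alpha_2<1$ and $\kappa_i,\rho_i>0$. In each of the following classes there is a network \eqref{net} with a solution that does not converge:
\begin{enumerate}[(a)]
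\item $K_1=K_2=[-1,1]$, and $F$ is the gradient of a convex $C^\infty$ function on $\R^2$;
\item $K_1=[-1,1]$, $K_2\subset\R^3$ is compact and convex, and $F$ is the gradient of a convex quadratic function.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge1$ put
\[
\zeta_k(a,b)=a-4^{-k}\big(2+(-1)^kb\big),\qquad Z_k=\{(a,b)\in[-1,1]^2:\zeta_k(a,b)\le0\}.
\]
The sets $Z_k$ decrease, and $a$ is maximal on $Z_k$ only at $(3\cdot4^{-k},(-1)^k)$. Given numbers $\varepsilon_j\in(0,2^{-j}]$, we define the $k$th network as follows.

In case (a), write $x=(a,b)$. Let $\chi$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and is positive on $(0,\infty)$. Take $F=\nabla\sum_{j\le k}\varepsilon_j\chi(\zeta_j)$, which is a finite sum of ridge mappings. Then $X^*=Z_k$.

In case (b), write $x_2=(a,b,c)$. Take $F=\nabla[\frac12(x_1-a)^2+c]$ and
\[
K_2=\{(a,b,c)\in[-1,1]^2\times[0,1]:\ c\ge\varepsilon_j\zeta_j(a,b)\text{ for }j\le k\}.
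\]
Then $X^*=\{x_1=a,\ c=0,\ (a,b)\in Z_k\}$.

Let $x^{(k)}$ be the solution with $x_{10}=1$ and $x_{20}=0$. In both cases $J_1=(a-1)^2/(2\rho_1)$ on $X^*$. By Corollary \ref{distinct}, the coordinate $b^{(k)}(t)$ tends to $(-1)^k$.

Start with $\varepsilon_1=1/2$ and $T_0=0$. Given $\varepsilon_1,\ldots,\varepsilon_k$, choose $T_k\ge T_{k-1}+1$ with $|b^{(k)}(T_k)-(-1)^k|\le2^{-k}$. As $\varepsilon_{k+1}\to0$, the right-hand side of network $k+1$ tends locally uniformly to that of network $k$. In case (b), this holds because the two sets $K_2$ are within Hausdorff distance $\varepsilon_{k+1}$. We can therefore choose $\varepsilon_{k+1}$ so that $\|x^{(k+1)}-x^{(k)}\|\le2^{-k}$ on $[0,T_k]$.

As $k\to\infty$, the potentials in (a) converge locally uniformly with all derivatives, and the sets in (b) converge in the Hausdorff metric. The functions $x^{(k)}$ converge locally uniformly to the solution of the limit network. This solution satisfies $|b(T_k)-(-1)^k|\le3\cdot2^{-k}$ for all $k$, so it does not converge.
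\end{proof}

\section{Examples}

The limits in the following two examples are computed exactly from Definition \ref{sel}.

\begin{example}
In Example \ref{traffic}, suppose that the costs and demands are locally Lipschitz, and that all flows and costs are constrained to compact intervals. The mapping \eqref{Ftraffic} is the sum of a skew-symmetric linear mapping and finitely many ridge mappings. By Theorem \ref{main}, the fractional tatonnement converges for all orders in $(0,1)$, speeds and step sizes. If the slopes of the costs and demands are known only to lie in intervals, the widths of the intervals play no role, provided that the signs are respected.

For a concrete limit, consider two classes of travellers with unit demands on two identical parallel roads. Let $x_i\in[0,1]$ be the flow of class $i$ on the first road. For linear costs, the cost difference is
\[
F_1(x)=F_2(x)=l\,(x_1+x_2-1),\qquad 0<\underline l\le l\le\overline l.
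\]
Here $X^*=\{q\in[0,1]^2:q_1+q_2=1\}$, and $L_1=L_2=0$ on $X^*$. For $x_0=(0.9,0.8)$ and every $l$,
\[
x^\infty=\begin{cases}
(0.9,\,0.1)&\text{if }\alpha_1<\alpha_2,\\
(0.55,\,0.45)&\text{if }\alpha_1=\alpha_2\text{ and }\kappa_1\rho_1=\kappa_2\rho_2,\\
(0.2,\,0.8)&\text{if }\alpha_1>\alpha_2.
\end{cases}
\]
However small the difference between the orders, the class with the longer memory returns to its initial flow, and the other class makes the whole adjustment.
\end{example}

\begin{example}\label{ex2}
Let $K_1=[0,1]$, $K_2=[1,3]$, $F(x)=(x_2,-x_1)$, $\kappa_i=\rho_i=1$ and $x_0=(1/2,2)$. Then $X^*=\{0\}\times[1,3]$, and on this set
\[
J_1(q)=\frac18-\frac{q_2}2,\qquad J_2(q)=\frac{(q_2-2)^2}2.
\]
The limit is $(0,3)$ if $\alpha_1<\alpha_2$, it is $(0,5/2)$ if $\alpha_1=\alpha_2$, and it is $(0,2)$ if $\alpha_1>\alpha_2$. Without the second term of \eqref{Ji}, the formula would give $(0,2)$ in all three cases.

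The mechanism can be seen directly. We have $x_1(t)=\frac12E_{\alpha_1}(-t^{\alpha_1})$, and $x_2=2+I^{\alpha_2}x_1$ as long as $x_1+x_2\le3$. Moreover,
\[
I^{\alpha_2}x_1(t)\sim\frac{t^{\alpha_2-\alpha_1}}{2\,\Gamma(1+\alpha_2-\alpha_1)}\qquad(t\to\infty).
\]
This quantity tends to $\infty$, $1/2$ and $0$ in the three cases, respectively.
\end{example}

\end{document}
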